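# Parameterized Complexity of Counting and Sampling Small Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Rashomon set analysis, Bayesian inference and private learning need access to all small decision trees (DTs) that fit the data well. We study this set under two parameters: the tree size $s$ and the maximum Hamming distance $\delta_{\max}$ between oppositely labeled examples. The number of features, their domains and the number of errors are unrestricted. Given an error budget $t$ and $\varepsilon\in(0,1]$, our algorithm picks a budget $t'\in[t,(1+\varepsilon)t]$. It then samples exactly uniformly from, approximately counts, and lists the DTs of size at most $s$ with at most $t'$ errors, including those with redundant tests. The time per sample, estimate or listed tree is almost linear in the input and fixed-parameter tractable (FPT) in $s+\delta_{\max}+1/\varepsilon$. Sampling and counting extend to product weights of small bit length. As a consequence, we obtain an FPT algorithm for differentially private learning of nearly optimal DTs. By known results, the budget cannot be prescribed exactly in general. We show that exact counting is #W[1]-hard, and that weighted approximate counting becomes W[1]-hard if empty leaves and equally labeled sibling leaves are forbidden.

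## 1 Introduction

Small decision trees are popular because a person can read them. However, a data set often admits many small trees of about the same accuracy, which may use different features and disagree on new examples (Breiman 2001). Several tasks therefore concern the whole collection of good trees, known as the *Rashomon set*. Analysts enumerate it to learn which conclusions depend on the choice of tree (Xin et al. 2022; Heile et al. 2026). Bayesian methods sample trees according to their fit (Chipman, George, and McCulloch 1998). The generic method for differentially private learning is also a sampler of this kind (McSherry and Talwar 2007; Kasiviswanathan et al. 2011).

Finding even one smallest tree is NP-hard (Hyafil and Rivest 1976), but the parameterized complexity of that task is well understood. Ordyniak and Szeider (2021) introduced the *maximum difference* $\delta_{\max}$ and observed that it is small on benchmark data. They proved that finding an error-free tree is FPT in the size $s$, $\delta_{\max}$ and the domain size. Eiben et al. (2023) removed the domain size from the parameter, and Kobourov et al. (2023) studied the number of features. Komusiewicz et al. (2023) gave a branching algorithm for bounded domains that extends to ensembles, and also discussed enumeration. Gahlawat and Zehavi (2024) allowed $t$ errors. They showed that the problem is FPT in $s+\delta_{\max}+t$ and W[1]-hard in $s+\delta_{\max}$.

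We ask whether the parameters $s$ and $\delta_{\max}$ give access to the whole Rashomon set. We consider the following problems.

SAMPLING DECISION TREES: given labeled examples, a set of candidate threshold tests, a size bound $s$, a depth bound and an error budget $t$, let $R(t)$ be the set of trees within these bounds. Return a uniformly random member of $R(t)$, or report that there is none.

COUNTING DECISION TREES: for the same input, compute or estimate $|R(t)|$.

We also consider weighted versions and the listing of $R(t)$. Trees are counted as labeled trees, so they may contain redundant tests. We know of no earlier FPT algorithm for these problems with unbounded domains and unboundedly many features.

Tractability of the search problem does not carry over automatically. We first show that exact counting is #W[1]-hard even for $t=0$ and $\delta_{\max}\le4$ (Theorem 2). If only *reduced* trees are counted, then even approximating their total weight is W[1]-hard, although finding one is FPT (Theorem 3).

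Our main result (Theorem 9) is that exact sampling, approximate counting and listing are nevertheless FPT, provided the algorithm may raise the budget by a factor of at most $1+\varepsilon$. On inputs of length $n$, the expected time per sample is
$$(\delta_{\max}/\varepsilon)^{O(s)}\cdot 2^{O(s\log^2 s)}\cdot n^{1+o(1)} .$$
This bound does not depend on $t$. If $t$ is a parameter, the budget need not be raised at all (Corollary 10). Table 1 shows the resulting picture.

| Task | Parameter | Complexity |
|---|---|---|
| Sample, approximately count, list; budget in $[t,(1+\varepsilon)t]$ | $s+\delta_{\max}+1/\varepsilon$ | FPT (Theorem 9) |
| The same with budget exactly $t$ | $s+\delta_{\max}+t$ | FPT (Corollary 10) |
| The same with budget exactly $t$ | $s+\delta_{\max}$ | W[1]-hard (known) |
| The same with $t=0$ | $s$ | W[2]-hard (known) |
| Count exactly, $t=0$ | $s+\delta_{\max}$ | #W[1]-hard (Theorem 2) |
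| Approximate the weight of the reduced trees, $t=0$ | $s+\delta_{\max}$ | W[1]-hard (Theorem 3) |

*Table 1: Overview. Listing time is measured per listed tree.*

The algorithm covers $R(t)$ by few product sets, none much larger than $R((1+\varepsilon)t)$. It rests on a dichotomy for thresholds (Lemma 4). Either a large product of threshold intervals consists entirely of good trees, or a small set of examples forces one threshold into a short interval. The first outcome gives a lower bound on the number of good trees. The second gives a branching rule that shortens an interval or identifies a new feature.

The same cover yields exact samplers for distributions that decay with the number of errors (Theorem 11). One application is the Bayesian posterior under a fixed rate of label noise, with the optimal error as an additional parameter (Corollary 12). Another is a differentially private learner that is FPT in $s+\delta_{\max}+1/\varepsilon$ (Corollary 13). Its error is at most $1+\varepsilon$ times the optimum, plus an additive term of the same order as for the brute-force exponential mechanism.

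## 2 Preliminaries

**Classification problems.** An *example* $e$ assigns an integer $e(f)$ to each feature $f$. A *classification instance* (CI) is a finite multiset $E$ of examples, each labeled positive or negative. The maximum difference $\delta_{\max}(E)$ is the largest number of features on which a positive and a negative example differ. We put $\delta=\max\{1,\delta_{\max}(E)\}$.

All running time bounds assume that both labels occur. Correctness does not depend on this. We fix a reference example $\gamma\in E$, or an arbitrary vector $\gamma$ if $E$ is empty.

**Observation 1** (Ordyniak and Szeider 2021, Lemma 13). *If both labels occur, every example differs from $\gamma$ on at most $2\delta$ features.*

*Proof.* An example whose label is opposite to that of $\gamma$ is within distance $\delta$ of $\gamma$. Every other example is within distance $\delta$ of such an example. □

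**Decision trees.** A *test* is a pair $(f,\lambda)$. It sends $e$ left if $e(f)\le\lambda$, and right otherwise. The input contains a set $Q$ of at least two candidate tests, for instance all tests whose thresholds occur in the data. We write $n$ for the encoding length of $E$ and $Q$.

A *shape* is a rooted ordered tree in which every inner node has two children and every leaf is labeled positive or negative. A *DT* is a shape with a test from $Q$ at every inner node. Its *size* $|T|$ is the number of inner nodes, and its *depth* is the largest number of inner nodes on a root-to-leaf path. A leaf *misclassifies* the examples that reach it and have the opposite label. The total number of misclassified examples is $\mathrm{err}(T)$.

Given $s\ge2$ and $d\ge1$, let $\mathcal T$ be the set of DTs of size at most $s$ and depth at most $d$. Taking $d=s$ imposes only a size bound, and taking $s=2^d$ imposes only a depth bound. For $t\ge0$, let
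$$R(t)=\{T\in\mathcal T:\mathrm{err}(T)\le t\}.$$

**Weights.** The input may specify integers $\mu(q)\ge1$ for $q\in Q$ and $\nu_0,\dots,\nu_s\ge0$. Throughout, *each of these has $O(s\log n)$ bits*. A DT with tests $q_1,\dots,q_k$ has weight
$$w(T)=\nu_k\,\mu(q_1)\cdots\mu(q_k).$$
We speak of *unit weights* if all these numbers are 1. Other choices express priors that favor small trees or particular tests. Let $Z(t)$ be the total weight of $R(t)$. Let $W$ be the total weight of $\mathcal T$, which we assume is positive, and let $N=\sum_{q}\mu(q)$.

### 2.1 Parameterized Complexity

A problem is FPT in a parameter $k$ if it can be solved in time $f(k)n^{O(1)}$ for a computable $f$; see Downey and Fellows (2013). Randomized approximate counting within such bounds was introduced by Arvind and Raman (2002). Deciding whether a graph has a $k$-clique is W[1]-hard, and counting $k$-cliques is #W[1]-hard (Flum and Grohe 2004). Under the Exponential Time Hypothesis (ETH), neither can be done in time $f(k)n^{o(k)}$ (Chen et al. 2006).

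Logarithms are binary unless written $\ln$. Arithmetic operations and random choices with rational probabilities have unit cost. Let $L$ be the least integer with $L\ge s$ and $2^L\ge\max\{W,N,n\}$. Then $L=O(s^2\log n)$.

Distinguishing whether $\log n\le k^2$ shows that $(\log n)^k\le k^{2k}\,2^{\sqrt{\log n}\log\log n}$ for every $k\ge1$. Hence $L^{O(s\log s)}\le 2^{O(s\log^2 s)}n^{o(1)}$. For $x\ge1$, we write $\tau(x)$ for any bound of the form
$$\tau(x)=(\delta x)^{O(s)}\cdot2^{O(s\log^2s)}\cdot n^{1+o(1)}.$$

## 3 Hardness Results

Two limits follow from known results on deciding whether $R(t)$ is empty. This problem is W[2]-hard in $s$ even for $t=0$ (Ordyniak and Szeider 2021), so the parameter $\delta_{\max}$ cannot be dropped.

For unrestricted $t$, the problem is W[1]-hard in $s$ even for Boolean features and $\delta_{\max}=2$ (Harviainen, Sommer, and Sorge 2025). That proof is a parameter-preserving reduction from PARTIAL VERTEX COVER and excludes time $f(s)n^{o(s)}$ under ETH. Some freedom in the budget is therefore necessary. Since $\varepsilon=1/(t+1)$ leaves no freedom, ETH also excludes time $f(s)(1/\varepsilon)^{o(s)}n^{O(1)}$ in our main result.

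We add two limits that are specific to counting. The first proof is modeled on hardness proofs for the hypervolume indicator (Bringmann and Friedrich 2013).

**Theorem 2.** *Computing $|R(0)|$ is #W[1]-hard in $s$ under parameterized Turing reductions, even if $\delta_{\max}\le4$. Under ETH it cannot be done in time $f(s)n^{o(s)}$.*

*Proof.* Let $G$ be a graph on $[p]=\{1,\dots,p\}$ and let $k\ge2$. We use features $x_1,y_1,\dots,x_k,y_k$, all tests with thresholds in $[p]$, and $s=d=2k$.

For each $c\in\{p,p+1\}^k$ we define a CI $E_c$. Its only positive example is the zero vector. Its negative examples are the following, with all unspecified values equal to zero.

1. For each feature, an example with value $p+1$ on that feature.
2. For each $i$ and all $a,b\in[p]$ with $a+b>c_i$, an example with $(x_i,y_i)=(a,b)$.
3. For all $i<j$ and all $a,b\in[p]$ that are equal or non-adjacent, an example with $(x_i,y_i,x_j,y_j)=(a,p+1-a,b,p+1-b)$.

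Clearly $\delta_{\max}\le4$. The zero vector follows the leftmost path of any DT. In an error-free DT this path tests every feature, because of the examples of the first kind. It therefore contains all $2k$ inner nodes, and all leaf labels are forced.

An error-free DT is thus given by an order of the features and a threshold vector $\theta\in[p]^{2k}$ such that no negative example is coordinatewise at most $\theta$. The examples of the second kind express exactly that $\theta(x_i)+\theta(y_i)\le c_i$ for all $i$.

Sum the numbers of error-free DTs over all $c$, with sign $(-1)^{|\{i:c_i=p\}|}$. Only the vectors with $\theta(x_i)+\theta(y_i)=p+1$ for all $i$ survive. An example of the third kind lies below such a vector exactly if $\theta(x_i)=a$ and $\theta(x_j)=b$. The sum is therefore $(2k)!\,k!$ times the number of $k$-cliques of $G$. We used $2^k$ instances of polynomial size with $s=2k$, which proves both claims. □

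A DT is *reduced* if every leaf receives an example and no two sibling leaves have the same label. A smallest error-free DT is reduced, so a reduced error-free DT can be found in FPT time.

**Theorem 3.** *Approximating the total weight of the reduced DTs in $R(0)$ within a factor of 2 is W[1]-hard in $s$, even for Boolean features and $\delta_{\max}\le4$.*

*Proof.* Let $G$ be a graph, let $k\ge4$, and put $\kappa=\binom k2$ and $s=d=1+k+\kappa$. There is a Boolean feature for each vertex, one for each edge, and a further feature $z$. Each feature has one test, with threshold 0.

We write an example as the set of features on which it is 1. The negative examples are $\emptyset$ and $\{e\}$ for each edge $e$. The positive examples are $\{z\}$ and $\{e,v,z\}$ for each edge $e$ and endpoint $v$ of $e$. Then $\delta_{\max}\le4$.

We claim that some reduced DT in $R(0)$ has at least $\kappa$ edge tests if and only if $G$ has a $k$-clique. Given a clique, test its vertices, then its edges, and then $z$ along the leftmost path. All leaves receive non-empty sets with a single label, and we obtain a reduced error-free DT.

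Conversely, let $T\in R(0)$ be reduced. Every inner node receives examples of both labels, since otherwise a lowest inner node in its subtree would have two equally labeled leaves. Every inner node also sends examples to both sides.

The leftmost path of $T$ must test $z$, and this is its last test because $z$ determines the label. The right child of a vertex test is a leaf. All examples in the right subtree of an edge test agree on all edge features. Hence all edge tests lie on the leftmost path, and they are distinct.

The right child of the test for $e$ receives $\{e\}$. It can be a leaf only if both endpoints of $e$ were tested earlier. Suppose the path has $a$ vertex tests and $m\ge\kappa$ edge tests, of which $m'$ have an inner node as right child. Then $1+a+m+m'\le s$, so $a+m'\le k$ and
$$\kappa\le m\le\binom a2+m'\le\binom a2+k-a .$$
The last expression is convex in $a$ and is less than $\kappa$ for $a=0$ and $a=k-1$. Thus $a=k$ and $m'=0$, and the tested vertices form a clique. This proves the claim.

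Give each edge test the weight $\Lambda=5|\mathcal T|$, which has $O(s\log n)$ bits, and set all other weights to 1. The total weight of the reduced DTs in $R(0)$ is at least $\Lambda^\kappa$ if $G$ has a $k$-clique. Otherwise it is at most $|\mathcal T|\Lambda^{\kappa-1}=\Lambda^\kappa/5$. □

## 4 Algorithms

Subsection 4.1 treats the thresholds of a tree whose features are known. Subsection 4.2 adds feature selection and constructs the cover. The remaining subsections turn the cover into samplers.

We first remove the weights $\mu$. Replace each test $q$ by $\mu(q)$ distinguishable copies, so that there are $N$ tests and every DT of size $k$ has weight $\nu_k$. Forgetting which copies were used recovers the original weights.

We order the tests on each feature by threshold, breaking ties in a fixed way. An *interval* is a set of consecutive tests on one feature. The copies are never listed: we store an interval by its end positions and locate a position by binary search in the prefix sums of $\mu$.

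### 4.1 Thresholds for Known Features

Let $C$ be a shape with at most $s$ inner nodes. Suppose each inner node $v$ has a non-empty interval $I_v$ and an integer *length* $m_v$ with $1\le m_v\le|I_v|$. Suppose each leaf $\ell$ has an integer *quota* $b_\ell\ge0$.

A *choice* is a vector $x\in\prod_vI_v$, and it turns $C$ into a DT. It is *feasible* for $X\subseteq E$ if each leaf $\ell$ misclassifies at most $b_\ell$ examples of $X$. Feasibility for $X$ implies feasibility for every subset of $X$.

The next proof uses the nested binary search of Ordyniak and Szeider (2021, Lemma 6). Harviainen, Sommer, and Sorge (2025) combined that search with a guessed distribution of the errors. We search for whole intervals of thresholds and extract a certificate when the search fails.

**Lemma 4.** *For every $X\subseteq E$, exactly one of the following holds.*

**(A)** *There are intervals $J_v\subseteq I_v$ with $|J_v|=m_v$ such that every choice in $\prod_vJ_v$ is feasible for $X$.*

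**(B)** *There are $U\subseteq X$ with $|U|\le\sum_\ell(b_\ell+1)$ and possibly empty intervals $J_v\subseteq I_v$ with $|J_v|<m_v$ such that every choice $x$ feasible for $U$ has $x_v\in J_v$ for some $v$.*

*In time $L^{O(s)}n$ one can decide which case holds and, in case (B), compute $U$ and the intervals.*

*Proof.* Suppose both hold. At each node, pick a test that lies in the interval from (A) but not in the shorter interval from (B). The resulting choice is feasible for $X$, hence for $U$, which contradicts (B).

We show by induction on $C$ that one of the cases holds. Let $C$ be a leaf $\ell$. If it misclassifies at most $b_\ell$ examples of $X$, then (A) holds. Otherwise any $b_\ell+1$ misclassified examples form a set $U$ for (B).

Now let the root $\rho$ be an inner node, and number the tests of $I_\rho$ as $1,\dots,p$. Let $X^{\mathrm l}_a$ and $X^{\mathrm r}_a$ be the examples of $X$ that test $a$ sends left and right. The first set grows with $a$ and the second shrinks. Define:

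- $j$ as the largest $a$ for which the left subtree satisfies (A) on $X^{\mathrm l}_a$, or $j=0$ if there is none;
- $i$ as the smallest $a$ for which the right subtree satisfies (A) on $X^{\mathrm r}_a$, or $i=p+1$ if there is none.

Property (A) passes to subsets, so $i$ and $j$ can be found by binary search.

Suppose $j-i+1\ge m_\rho$. Take any interval $J_\rho\subseteq[i,j]$ of length $m_\rho$. In the subtrees, take the intervals given by (A) for $X^{\mathrm l}_j$ and $X^{\mathrm r}_i$. Every test in $J_\rho$ sends a subset of $X^{\mathrm l}_j$ left and a subset of $X^{\mathrm r}_i$ right. Hence (A) holds.

Otherwise let $J_\rho=[i,j]$, which is empty if $i>j$. Then $|J_\rho|<m_\rho$. If $j<p$, the left subtree satisfies (B) on $X^{\mathrm l}_{j+1}$, and we take its set $U^{\mathrm l}$ and its intervals. If $j=p$, we let all of these be empty. In the same way we obtain $U^{\mathrm r}$ and the intervals of the right subtree from $X^{\mathrm r}_{i-1}$ if $i>1$, and let them be empty if $i=1$. The set $U=U^{\mathrm l}\cup U^{\mathrm r}$ satisfies the size bound.

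Let $x$ be feasible for $U$ with $x_\rho\notin J_\rho$. Then $x_\rho>j$ or $x_\rho<i$. In the first case $j<p$, and $x_\rho$ sends all of $U^{\mathrm l}$ left. The left part of $x$ is therefore feasible for $U^{\mathrm l}$, so $x_v\in J_v$ for some node $v$ of the left subtree. The second case is symmetric. Hence (B) holds.

Each call makes $O(L)$ recursive calls, each prepared in time $O(n)$, and the recursion has depth at most $s$. □

### 4.2 Feature Selection and Covering

A *box* $B$ consists of a shape of size at most $s$ and depth at most $d$ in which every inner node is either *free* or *fixed*. Each fixed node $v$ has a non-empty interval $I_v$. We identify $B$ with the set of DTs of this shape that use a test from $I_v$ at each fixed node $v$ and any test at each free node.

If the shape has size $k$ and $K$ is the set of fixed nodes, then
$$|B|=N^{k-|K|}\prod_{v\in K}|I_v|,$$
and $B$ has weight $\nu_k|B|$. The weight of a list of boxes is the sum of their weights.

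**Theorem 5.** *Let $t\ge0$ and $0<\eta\le1$ be rational. There is a bound $M=(\delta/\eta)^{O(s)}L^{O(s\log s)}$, independent of $t$, with the following property. In time $O(Mn)$ one can deterministically compute a list of at most $M$ boxes whose union contains $R(t)$ and whose weight is at most*
$$\min\{\,W,\ M\cdot Z((1+\eta)t)\,\}.$$

We divide $R(t)$ into types and cover each type separately. Errors are measured in units of
$$u=\left\lfloor\frac{\eta t}{2s+2}\right\rfloor+1 .$$
Note that $t/u<(2s+2)/\eta$. A *type* consists of:

- a shape of size at most $s$ and depth at most $d$;
- a *default child* for each inner node;
- an integer $c_\ell\ge0$ for each leaf $\ell$, with $u\sum_\ell c_\ell\le t$.

There are $(s/\eta)^{O(s)}$ types. The type of $T\in R(t)$ has the shape of $T$. The default child of $v$ is the child to which the test at $v$ would send $\gamma$. Finally, $c_\ell=\lfloor e_\ell/u\rfloor$, where $e_\ell$ is the number of examples misclassified by $\ell$.

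Fix a type of size $k$, and define the quotas $b_\ell=c_\ell u+2(u-1)$. Since there are at most $s+1$ leaves and $s\ge 2$,
$$\sum_\ell b_\ell\le(1+\eta)t,\qquad \sum_\ell(b_\ell+1)\le t+(2s+2)u\le\frac{6su}{\eta}. \tag{1}$$
Every $T\in R(t)$ of this type satisfies
$$e_\ell\le b_\ell+1-u\quad\text{for all leaves }\ell. \tag{2}$$

Let $B$ be a box with the shape of the type. A node is *active* if the path from the root to it enters the default child of each of its free proper ancestors. The algorithm fixes only active nodes, and fixing a node never makes a node inactive. So all fixed nodes are always active.

The *core* of $B$ is obtained by deleting all inactive nodes and contracting each remaining free node into its default child. This is the contraction used by Ordyniak and Szeider (2021, Lemma 11). The inner nodes of the core are exactly the fixed nodes of $B$. They keep their intervals, and the leaves keep their labels and quotas.

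A feature is *heavy* for $U\subseteq E$ if it has a test in $Q$ and at least $u/s$ examples of $U$ differ from $\gamma$ on it. Algorithm 1 branches on heavy features, in the spirit of the search algorithms of Eiben et al. (2023) and Komusiewicz et al. (2023). It also branches on short intervals. Its argument $z$ is a lower bound on the number of good trees and tells it when to stop. We start it with the box in which all inner nodes are free and with $z=0$.

---

**Algorithm 1** REFINE$(B,z)$

1. For $a=0,\dots,L$, apply Lemma 4 to the core of $B$ with $X=E$ and $m_v=\lceil2^{-a}|I_v|\rceil$. Let $r$ be the least $a$ for which (A) holds, or $r=L+1$ if there is none.
2. If $r\le L$, set $z\leftarrow\max\{z,\,2^{-rs}|B|\}$.
3. If $|B|\le2^sz$, output $B$ and return.
4. Let $U$ and $(J_v)$ be given by (B) for $a=r-1$.
5. *Interval steps.* For each fixed node $v$ with $J_v\ne\emptyset$, call REFINE$(B',z)$, where $B'$ is $B$ with $I_v$ replaced by $J_v$.
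6. *Feature steps.* For each active free node $v$ and each feature $f$ heavy for $U$, call REFINE$(B',z)$, where $B'$ is $B$ with $v$ fixed to the interval of all tests on $f$.

---

If $r\le1$, the call returns in Line 3. Hence $r\ge2$ in Line 4, and that line is well defined. We now show that the output boxes are small, that there are few of them, and that they cover the type.

**Lemma 6.** *Every output box has weight at most $2^sZ((1+\eta)t)$.*

*Proof.* Let $A$ be the number of DTs of size exactly $k$ in $R((1+\eta)t)$. We show that $z\le A$ throughout. An output box then has weight $\nu_k|B|\le2^s\nu_kA\le2^sZ((1+\eta)t)$.

Consider a call with $r\le L$, and let $K$ be its set of fixed nodes. By (A), the core has at least $2^{-rs}\prod_{v\in K}|I_v|$ feasible choices. By (1), each gives a DT with at most $(1+\eta)t$ errors.

We pad the core to size $k$. It has depth at most $d$, and $k\le2^d-1$. So while its size is less than $k$, it has a leaf at depth less than $d$. Replace such a leaf by an inner node with two leaves that carry the old label. Fix one shape of size $k$ obtained in this way.

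The tests at the $k-|K|$ new nodes do not affect any prediction. Combining the feasible choices with all $N^{k-|K|}$ assignments to these nodes gives at least $2^{-rs}|B|$ distinct DTs of size $k$ in $R((1+\eta)t)$. Thus Line 2 preserves $z\le A$. □

**Lemma 7.** *The recursion makes $(\delta/\eta)^{O(s)}L^{O(s\log s)}$ calls.*

*Proof.* By Observation 1 and (1), the number of heavy features in a call is at most
$$\frac{2\delta|U|}{u/s}\le\frac{12\delta s^2}{\eta}.$$
A call therefore makes at most $H=12\delta s^3/\eta$ feature steps and at most $s$ interval steps. A path of the recursion contains at most $s$ feature steps, since each fixes a node.

To bound the interval steps on a path, consider a call that makes one. For $a=L$ all lengths are 1, so the intervals in (B) are empty. Hence $r\le L$ in this call. Let $g=\log(|B|/z)$, evaluated after Line 2. Lines 2 and 3 give
$$s<g\le rs\le Ls .$$
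Moreover,
$$|J_v|\le\lceil2^{-(r-1)}|I_v|\rceil-1<2^{-(r-1)}|I_v| .$$
So the step lowers $\log|B|$ by more than $r-1\ge r/2\ge g/(2s)$.

Along a path, $|B|$ never increases and $z$ never decreases. At the next interval step on the path, the value of $g$ is therefore at most $1-1/(2s)$ times its present value. At the $j$-th interval step we obtain $s<Ls\,e^{-(j-1)/(2s)}$. Hence a path has at most $h=\lfloor2s\ln L\rfloor+1$ interval steps.

At most $2^{i+j}H^is^j$ calls are reached by $i$ feature steps and $j$ interval steps. The total number of calls is thus at most $(s+1)(h+1)(2H)^s(2s)^h$. Since $(2s)^h\le2s\,L^{2s\ln(2s)}$ and $s\le L$, the bound follows. □

**Lemma 8.** *Every $T\in R(t)$ of the given type lies in an output box.*

*Proof.* The initial box contains $T$, and the recursion is finite. It suffices to show that if $T\in B$ and the call for $B$ reaches Line 4, then the box of one of its recursive calls contains $T$.

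Let $x$ consist of the tests of $T$ at the fixed nodes. If $x_v\in J_v$ for some $v$, the interval step for $v$ retains $T$.

Otherwise (B) shows that $x$ is not feasible for $U$. Under $x$, some leaf $\ell$ of the core therefore misclassifies at least $b_\ell+1$ examples of $U$. By (2), at least $u$ of these examples do not reach $\ell$ in $T$.

Let $e$ be one of them. If $e$ entered the default child at every free node on its path in $T$, it would reach the same leaf as in the core. So there is a first free node $v$ at which $e$ enters the other child. This node is active. Its test in $T$ separates $e$ from $\gamma$, so $e$ and $\gamma$ differ on the feature of that test.

There are at most $s$ free nodes, so one node $v$ arises in this way for at least $u/s$ examples. The feature that $T$ tests at $v$ is then heavy for $U$, and the corresponding feature step retains $T$. □

*Proof of Theorem 5.* Run Algorithm 1 for every type and collect the output boxes. They cover $R(t)$ by Lemma 8. Lemma 7 bounds their number and the number of calls, and each call takes time $L^{O(s)}n$ by Lemma 4. By Lemma 6, the list has weight at most $M\cdot Z((1+\eta)t)$ for a suitable $M$ of the stated form.

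If this weight exceeds $W$, we instead return one box without fixed nodes for each shape. That list has $2^{O(s)}$ boxes, covers $\mathcal T$, and has the smaller weight $W$. □

### 4.3 Sampling, Counting and Listing

We sample from a cover by the method of Karp, Luby, and Madras (1989). Suppose a list of boxes of weight $c>0$ covers $R(t)$. A *trial* picks a box with probability proportional to its weight, and then a uniformly random DT $T$ in that box. It returns $T$ if $T\in R(t)$ and no earlier box of the list contains $T$. Otherwise it fails.

Each $T\in R(t)$ is returned with probability exactly $w(T)/c$. For the lists of Theorem 5, a trial takes time $O(s(M+n))$.

The success probability $Z(t)/c$ can be tiny if $Z$ grows sharply just above $t$. However, $Z$ can double only about $L$ times. This lets us find a suitable budget nearby, by an argument like the ball growing of Leighton and Rao (1999).

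**Theorem 9.** *Let $t\ge0$ be an integer and let $0<\varepsilon\le1$ be rational. In deterministic time $\tau(1/\varepsilon)$ one can either establish that $Z(t)=0$, or compute an integer $t'\in[t,(1+\varepsilon)t]$ with $Z(t')>0$ for which the following hold.*

1. *A DT $T\in R(t')$ can be drawn with probability exactly $w(T)/Z(t')$ in expected time $\tau(1/\varepsilon)$.*
2. *For $0<\zeta\le1$, the value $Z(t')$ can be estimated within a factor $1\pm\zeta$, with probability at least $3/4$, in time $\tau(1/\varepsilon)/\zeta^2$.*
3. *For unit weights, $R(t')$ can be listed deterministically and without repetition in time $\tau(1/\varepsilon)\cdot|R(t')|$.*

*Proof.* Put $\eta=\varepsilon/(2L)$ and $t_i=(1+i\varepsilon/L)t$ for $i=0,\dots,L$. Since $t_{i-1}\le2t$, we have $(1+\eta)t_{i-1}\le t_i$.

Apply Theorem 5 to each $t_i$, and let $c_i$ be the weight of the resulting list. Then $Z(t_i)\le c_i\le W$ for all $i$, and $c_{i-1}\le M\cdot Z(t_i)$ for $i\ge1$.

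If $c_0=0$, then $Z(t)=0$. Otherwise $c_0\ge1$. As $c_L\le W\le2^L$, there is an index $i\ge1$ with $c_i\le2c_{i-1}$. Take the least such $i$, so that $c_{i-1}\ge c_0>0$, and let $t'=\lfloor t_i\rfloor$. Then $R(t')=R(t_i)$ and
$$Z(t')\ge c_{i-1}/M>0,\qquad c_i\le2M\cdot Z(t').$$

A trial with the $i$-th list thus succeeds with probability at least $1/(2M)$. Repeating trials until one succeeds proves the first claim. For the second, run $O(M/\zeta^2)$ trials, multiply the fraction of successes by $c_i$, and apply Chebyshev's inequality. For the third, go through all $c_i\le2M|R(t')|$ pairs of a box and one of its members, and output those that a trial would return.

Finally, $M=(\delta/\varepsilon)^{O(s)}L^{O(s\log s)}$, so any fixed power of $M$ times $n$ is of the form $\tau(1/\varepsilon)$. □

**Corollary 10.** *Theorem 9 holds with $t'=t$ if $\tau(1/\varepsilon)$ is replaced by $\tau(t+1)$. In particular, sampling and approximately counting the error-free DTs in $\mathcal T$ are FPT in $s+\delta_{\max}$.*

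*Proof.* Take $\varepsilon=1/(t+1)$. Then $(1+\varepsilon)t<t+1$. □

Rashomon sets are often defined by a penalized condition $\mathrm{err}(T)+\pi|T|\le t$. Theorems 5 and 9 hold for this definition too, for any integer $\pi\ge0$. One treats the types of size $k$ with the error budget $t-\pi k$, and skips them if this is negative. The trees constructed in Lemma 6 also have size $k$, so their penalized cost is at most $(1+\eta)t$.

### 4.4 Posterior Sampling and Privacy

We now replace the hard budget by a factor that decreases with the error. The target distribution can then be prescribed exactly. For a non-increasing function $g$ from the non-negative integers to the positive rationals, which we can evaluate at unit cost, put
$$Z_g=\sum_{T\in\mathcal T}w(T)\,g(\mathrm{err}(T)).$$

**Theorem 11.** *Let $\beta\ge1$ be a given integer such that every integer $j\in[0,|E|]$ satisfies*
$$g(\lfloor(1+1/\beta)j\rfloor)\ge g(j)/3\qquad\text{or}\qquad W g(j)\le Z_g .$$
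*Then a DT $T\in\mathcal T$ can be drawn with probability exactly $w(T)g(\mathrm{err}(T))/Z_g$ in expected time $\tau(\beta)$.*

*Proof.* Let $\eta=1/(3\beta)$. Starting from $l_0=0$, define $t_i=\lfloor(1+\eta)l_i\rfloor$ and $l_{i+1}=t_i+1$ for as long as $l_i\le|E|$. The ranges $[l_i,t_i]$ are disjoint and contain all possible error counts. There are $O(\beta L)$ of them, because $l_1=1$ and $l_{i+1}>(1+\eta)l_i$. Let $c_i$ be the weight of the list that Theorem 5 gives for $t_i$ and $\eta$.

Choose $i$ with probability proportional to $c_ig(l_i)$, and run a trial with the $i$-th list. If it returns a DT $T$ with $\mathrm{err}(T)\in[l_i,t_i]$, accept $T$ with probability $g(\mathrm{err}(T))/g(l_i)$. Repeat until a DT is accepted. In one round, each $T\in\mathcal T$ is accepted with probability
$$\frac{w(T)\,g(\mathrm{err}(T))}{\sum_ic_i\,g(l_i)} .$$
So the output has the required distribution.

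It remains to show that $c_ig(l_i)\le3MZ_g$ for each $i$, since the expected number of rounds is then $O(\beta LM)$. If $l_i$ satisfies the second condition, this follows from $c_i\le W$.

Suppose $l_i$ satisfies the first condition. Every $T\in R((1+\eta)t_i)$ has at most $(1+\eta)^2l_i\le(1+1/\beta)l_i$ errors, so $g(\mathrm{err}(T))\ge g(l_i)/3$. Therefore
$$c_i\,g(l_i)\le M\cdot Z((1+\eta)t_i)\,g(l_i)\le3MZ_g. \qquad\square$$

Let $\mathrm{opt}$ be the least error of a DT of positive weight in $\mathcal T$. Consider the Bayesian model in which a DT is drawn from the prior $w/W$ and each label it assigns is flipped independently with probability $p$.

**Corollary 12.** *For every fixed rational $p\in(0,1/2)$, the posterior over $\mathcal T$ can be sampled exactly in expected time $\tau(\mathrm{opt}+1)$.*

*Proof.* The posterior corresponds to $g(j)=\rho^j$ with $\rho=p/(1-p)<1$. Compute $\mathrm{opt}$ by applying Corollary 10 for $t=0,1,\dots$, and put $\beta=\mathrm{opt}+\lceil L/\log(1/\rho)\rceil$.

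For $j<\beta$ we have $\lfloor(1+1/\beta)j\rfloor=j$. For $j\ge\beta$ we have $Wg(j)\le\rho^{\mathrm{opt}}\le Z_g$. So Theorem 11 applies, and $\beta=O((\mathrm{opt}+1)L)$ gives the time bound. □

An algorithm is *$\xi$-differentially private* if adding or removing one example changes the probability of every output by a factor of at most $e^\xi$ (Dwork et al. 2006). Here $Q$, $s$ and $d$ are public and independent of the data, and we use unit weights. We run the exponential mechanism (McSherry and Talwar 2007) with the logarithm of a shifted error count as its score. This choice makes Theorem 11 applicable however large $\mathrm{opt}$ is.

**Corollary 13.** *For rational $\varepsilon,\xi\in(0,1]$, there is a $\xi$-differentially private algorithm that runs in expected time $\tau(1/\varepsilon)$ and outputs $T\in\mathcal T$ such that, with probability at least $1-1/|Q|$,*
$$\mathrm{err}(T)\le(1+\varepsilon)\,\mathrm{opt}+O\!\left(\frac{s\log|Q|}{\xi}\right).$$
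*Privacy and accuracy hold for all CIs. Only the running time depends on $\delta_{\max}$.*

*Proof.* We have $W=|\mathcal T|\ge|Q|$ and $\log W=O(s\log|Q|)$. Put
$$\beta=\lceil2\log W/\varepsilon\rceil,\qquad a=\lceil\beta/\xi\rceil,\qquad g(j)=(a+j)^{-\beta}.$$
None of these depends on $E$. Since $(1+1/\beta)^\beta<3$, the first condition of Theorem 11 holds for all $j$. We output the resulting sample. As $\beta=O(L/\varepsilon)$, the expected time is $\tau(1/\varepsilon)$.

Adding an example raises each $\mathrm{err}(T)$ by 0 or 1. It thus multiplies each $g(\mathrm{err}(T))$, and hence $Z_g$, by a factor between $(1+1/a)^{-\beta}\ge e^{-\xi}$ and 1. This proves privacy.

A DT with $a+\mathrm{err}(T)>(1+\varepsilon)(a+\mathrm{opt})$ is output with probability at most $(1+\varepsilon)^{-\beta}\le2^{-\varepsilon\beta}\le W^{-2}$. So with probability at least $1-1/W$, the output satisfies $\mathrm{err}(T)\le(1+\varepsilon)\mathrm{opt}+\varepsilon a$. Finally, $\varepsilon a=O((\log W)/\xi)$. □

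## 5 Conclusion

Tree size and maximum difference were introduced as parameters for finding one error-free tree. With a slight freedom in the error budget, they also suffice to sample, approximately count and list all good trees, on noisy data with arbitrary domains. Under standard assumptions, this freedom cannot be removed, the count cannot be made exact, and the weighted result cannot be restricted to reduced trees.

We leave three questions open. The first is whether approximate counting can be made deterministic; the cover already is, and only the final estimate uses randomness. The second is whether Theorem 3 holds for unit weights. The third is whether the factor $L^{O(s\log s)}$ in Theorem 5 can be lowered to $L^{O(s)}$.
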